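\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{claim}{Claim}[section]

\theoremstyle{remark}
\newtheorem{case}{Case}[]

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Single Sample Prophet Inequality Fails to Reach $1/2$ on a Matroid of Rank $2$ under Value-Dependent Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One sample from each distribution suffices for a prophet inequality with guarantee $1/2$ on uniform matroids, even if the arrival order is chosen after the values are drawn. It also suffices on all matroids if the order is fixed beforehand. We show that these two results have no common generalization. There are a graphic matroid of rank $2$ and a constant $\eps>0$ such that no randomized single-sample mechanism has guarantee $1/2-\eps$ when the order may depend on the realized values. The adversary only needs to postpone the items of value zero. We also prove a bound strictly below $1/2$ for assigning two goods to unit-demand buyers, again when the order may depend on the realized values. In both settings $1/2$ is attainable with known distributions, so a single sample is strictly weaker than full information.
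\end{abstract}

\section{Introduction}

We consider single-sample prophet inequalities (SSPI) for matroids. The items $1,\ldots,n$ have independent nonnegative values with unknown distributions $X_1,\ldots,X_n$. The gambler first sees independent samples $s_i\sim X_i$. Then the realizations $r_i\sim X_i$ are revealed one at a time, and the gambler irrevocably accepts or rejects each item, keeping the accepted set independent. A mechanism has \emph{guarantee} $\alpha$ if its expected gain is always at least $\alpha$ times that of the prophet, who takes an independent set of maximum realized value.

Pashkovich and Sayutina~\cite{ps} obtained the guarantee $1/2$ for uniform matroids of rank $2$, against an adversary who orders the items after seeing their values. With known distributions, $1/2$ is the optimal guarantee for the class of all matroids~\cite{kw}. This raises the question whether their theorem extends to every matroid. It was recently shown that it does when the order is fixed before the values are drawn~\cite{abhm},~\cite{abhhms}.

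We show that against the original adversary the theorem does not extend even to all matroids of rank $2$. In fact, a much weaker adversary is enough. A \emph{list adversary} fixes a list of the items in advance, and does not show it to the gambler. It presents the items with positive realizations in the order of the list, and the items with zero realizations afterwards. This describes a market in which a customer with no interest in buying does not show up. The adversary sees neither the samples nor the gambler's coin tosses.

\begin{theorem}\label{thm:main}
There are a constant $\eps>0$ and a graphic matroid of rank $2$ with eight items on which no single-sample mechanism, deterministic or randomized, has guarantee $1/2-\eps$ against list adversaries.
\end{theorem}

The theorem also has a consequence for fixed orders. Call a mechanism \emph{sales-based} if it accepts a feasible item exactly when its realization exceeds a nonnegative threshold determined by the samples, a random seed, the identity of the item, and the sequence of items accepted so far. The mechanisms of~\cite{rww} and~\cite{ps} have this form.

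\begin{corollary}\label{cor:sales}
On the same matroid, no sales-based single-sample mechanism has guarantee $1/2-\eps$ for all fixed arrival orders.
\end{corollary}

The thresholds of Kleinberg and Weinberg~\cite{kw} have the same form, with the distributions in place of the samples. So they keep the guarantee $1/2$ against list adversaries, and Theorem~\ref{thm:main} separates one sample from full information.

A uniform matroid of rank $2$ describes the sale of two identical goods. Our second result concerns two different goods. Each buyer has a known set of acceptable goods and a random value for receiving one of them. The gambler gives an arriving buyer either nothing or an acceptable good that is still available, and cannot reassign it later. The prophet takes a matching of maximum value.

\begin{theorem}\label{thm:goods}
There are a constant $\eps>0$ and a market with two goods and finitely many such buyers in which no single-sample mechanism, deterministic or randomized, has guarantee $1/2-\eps$ against adversaries who choose the order as a function of the realizations.
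\end{theorem}

Both theorems are qualitative. The constant from the first proof is very small, and the second one comes from a compactness argument. We do not determine the optimal guarantees.

\subsection{Previous works}

SSPI were introduced in~\cite{akw}. In~\cite{rww}, it was proved that the largest sample is a threshold with guarantee $1/2$ in rank $1$. In~\cite{ps}, this was extended to uniform matroids of rank $2$ and conjectured for uniform matroids of every rank. The conjecture was proved in~\cite{nw}. Constant guarantees for several other classes, including graphic matroids and matchings, appear in~\cite{akw},~\cite{caramanis},~\cite{knr}.

For general matroids, the guarantee $1/2$ of~\cite{abhm},~\cite{abhhms} is for fixed orders. In~\cite{openai}, the guarantee $2^{-310}$ was obtained against an almighty adversary, who sees the samples, the realizations and the coin tosses. For orders that do not depend on the realizations, one sample also gives the guarantee $1/2$ for combinatorial auctions with XOS valuations~\cite{cz},~\cite{vertex} and for matching with vertex arrivals~\cite{vertex}. The market of Theorem~\ref{thm:goods} is a special case of both problems. Thus the assumption on the order cannot be removed from any of these results with guarantee $1/2$.

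With known distributions, the guarantee $1/2$ for such markets is due to~\cite{fgl}. It can also be obtained against the adversary of Theorem~\ref{thm:goods} by a standard argument. Let each buyer request the good he gets in an optimal matching with fresh draws for the other buyers. For a fixed good, the requests are independent and their expected number is at most $1$. If $v_i$ is the value of the request of buyer $i$, or $0$ if there is none, then the median threshold $\tau$ of~\cite{sc} gains at least $\frac12(\tau+\sum_i\E(v_i-\tau)^+)\ge\frac12\sum_i\E v_i$ in the worst order.

The closest negative result that we know is in~\cite{dln}, where it was shown that one sample does not permit a $1/2$-balanced online contention resolution scheme in rank $1$. This gives no bound for prophet inequalities, since in rank $1$ the guarantee $1/2$ is attainable. We are not aware of an earlier bound below $1/2$ for randomized mechanisms with independent samples in either of our settings. Our bounds carry over to the ``pointwise'' or ``two-faced'' model of~\cite{caramanis},~\cite{knr}, which is harder for the gambler.

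Two ingredients of our proofs are familiar. A last item of huge value and tiny probability is the classical reason why $1/2$ cannot be improved in rank~$1$. Comparing a deterministic instance with another instance that produces the same samples is the idea behind the bound for deterministic mechanisms in~\cite{ps}.

\subsection{Model}

The gambler knows the feasibility constraint, sees the identity of the item behind every sample and every realization, and may use the numerical values in any way. The gambler does not know the order in advance.

In all our instances, item $i$ has one positive value $w_i$, which it takes with probability $\pi_i$. Otherwise its value is $0$. Let $S$ be the set of items with a positive sample, and let $R$ be the set of items with a positive realization. The sets $S$ and $R$ are independent and identically distributed. We call the items of $R$ \emph{present}. Our adversaries show the present items first. The remaining items contribute nothing, so we stop the process before they arrive.

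We repeatedly use the following fact. Once the values $w_i$ are fixed, the joint distribution of the decisions on an initial sequence of present items depends only on $S$ and on that sequence. It does not depend on the probabilities $\pi_i$ or on the later arrivals. In particular, the gambler cannot tell whether an item of $S$ that has not arrived yet is absent or merely late.

\subsection{Bad Example}

The matroid has three parallel classes
\[
A=\{a,a^*\},\qquad B=\{b,b^*\},\qquad C=\{c_0,c_1,c,c^*\}\,.
\]
A set is independent if it has at most two items and at most one item from each class. This is the graphic matroid of a triangle with parallel edges. We say that a class is \emph{blocked} if the gambler has accepted an item from it or has accepted two items.

Let $\delta>0$ be small, and let $\eps=\delta^3$. For the rest of this section, we assume that some mechanism has guarantee $1/2-\eps$ against list adversaries. We use the values
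\[
w_{c_0}=\delta^2,\qquad w_{c_1}=\delta^2+\delta^3,\qquad w_a=\delta,\qquad w_c=1,\qquad w_b=2\,.
\]
We call $c_0$ and $c_1$ the \emph{small} items. The starred items have probability $0$ everywhere except in the proof of the next lemma.

\begin{lemma}\label{lm:block}
For all probabilities of the unstarred items and every list, each class is blocked with probability at most $1/2+\eps$.
\end{lemma}

\begin{proof}
Suppose that a class is blocked with probability $\beta$. Give its starred item the value $t^{-2}$ and the probability $t$, and put it at the end of the list. Unless the sample of this item is positive, the other present items are treated as before. Thus the expected gain of the gambler is at most $4+t^{-1}(t+1-\beta)$, while that of the prophet is at least $t^{-1}$. Letting $t\to0$ gives $1-\beta\ge1/2-\eps$.
\end{proof}

We write $u\lesssim v$ for $u\le v+O(\delta)$, and $u\approx v$ for $|u-v|=O(\delta)$. All hidden constants are absolute. In particular, they do not depend on the mechanism.

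An instance is \emph{standard} if $\pi_{c_0}=1$, $\pi_{c_1}=1/2$ and the list starts with $c_0,c_1$. To describe a standard instance, we give only $\pi_a,\pi_b,\pi_c$ and the order of those among $a,b,c$ that have positive probability.

Let $T\subseteq\{a,b,c\}$, and let $\omega$ be a sequence of distinct items from $\{a,b,c\}$. The \emph{run} $(T,\omega)$ is the following experiment. The samples and realizations of the small items are drawn as in a standard instance, and $S\cap\{a,b,c\}=T$. The gambler is shown the present small items and then the items of $\omega$. We write $\Pr[\,\cdot\mid T,\omega]$ for probabilities in this run, and $\Pr[x\mid T,\omega]$ for the probability that $x$ is accepted. Let $\ell_T$ be the probability that a small item is accepted; it does not depend on $\omega$.

The mechanism will fail on the standard instance with
\begin{equation}\label{eq:target}
\pi_a=1,\qquad \pi_b=\pi_c=1/2,\qquad\text{list } abc\,.
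\end{equation}
The loss occurs when $b$ and $c$ are both present and neither is in $S$. In this situation the gambler sometimes holds only a small item. Then $b$ must be rejected to keep $A$ unblocked, and $c$ cannot be accepted because it is parallel to the small item. The main work is to show that no other outcome makes up for this loss.

\subsection{Forced Decisions of Gambler}

We start with runs in which every item of $\omega$ belongs to $T$.

\begin{lemma}\label{lm:sure}
We have $\ell_{\{a\}}\approx\ell_{\{b\}}\approx\Pr[a\mid\{a\},a]\approx1/2$. Moreover, let $|T|\ge2$, let $x$ be one of the two most valuable items of $T$, and let $\omega$ be a sequence of distinct items of $T$ containing $x$. Then $\Pr[x\mid T,\omega]\approx1/2$.
\end{lemma}

\begin{proof}
Let $T$ be $\{a\}$, $\{b\}$ or a set with at least two items. Consider a standard instance with probability $1$ on $T$, probability $0$ on $\{a,b,c\}\setminus T$, and an arbitrary list. For the last assertion, choose a list starting with $\omega$.

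Count the small items as a single item of value $\delta^2$, which is always present. This changes the gain by at most $\delta^3$. Let $v_1>v_2$ be the values of the two most valuable present items, and let $p_1,p_2$ be their acceptance probabilities. These items lie in different classes, so the prophet gains at least $v_1+v_2$. The gambler gains at most $v_1p_1+v_2p_2+O(\delta v_2)$ in expectation. Since $\eps\le\delta v_2$, the guarantee gives
\[
v_1(1/2+\eps-p_1)+v_2(1/2+\eps-p_2)\le O(\delta v_2)\,.
\]
Both terms are nonnegative by Lemma~\ref{lm:block}, so $p_1\approx p_2\approx1/2$.
\end{proof}

The next lemma shows that the decisions on $a$ and on the small items cannot be perfectly correlated.

\begin{lemma}\label{lm:split}
In the run $(\{a\},a)$, the probability that $a$ is accepted and no small item is accepted is at least $1/8-O(\delta)$.
\end{lemma}

\begin{proof}
Consider the nonstandard instance in which $c_0$, $a$, $c_1$ have probability $1$ and arrive in this order, and all other items have probability $0$. Let $p$ and $q$ be the acceptance probabilities of $a$ and $c_0$. The prophet gains $\delta+\delta^2+\delta^3$. By Lemma~\ref{lm:block} for the class $C$, the expected gain of the gambler is at most
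\[
\delta p+(\delta^2+\delta^3)(1/2+\eps)-\delta^3q\,.
\]
Hence $\delta(1/2+\eps-p)+\delta^3q\le O(\delta^4)$. Both terms are nonnegative, so $p\approx1/2$ and $q\approx0$. Thus $a$ is accepted and $c_0$ is rejected with probability $1/2-O(\delta)$.

In the run $(\{a\},a)$, we have $c_1\in S\setminus R$ with probability $1/4$. In this event the gambler sees the same samples and the same sequence $c_0,a$ as above.
\end{proof}

\begin{lemma}\label{lm:protect}
Each of the following probabilities is at most $1/2+O(\delta)$:
\begin{enumerate}
\item $\Pr[A\text{ is blocked}\mid\{a\},ab]$,
\item $\Pr[B\text{ is blocked}\mid\{a,b\},abc]$,
\item $\Pr[C\text{ is blocked}\mid\{a,c\},abc]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(T,\omega)$ be one of these runs. Let $x$ be the item of $T$ in the class under consideration, and let $y$ be the unique item of $\omega$ outside $T$. Let $\omega'$ be $\omega$ with $y$ deleted.

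Consider the standard instance with list $\omega$, probability $1$ on $T$ and $\pi_y=1/2$. It is a uniform mixture of the four runs
\[
(T,\omega),\qquad(T,\omega'),\qquad(T\cup\{y\},\omega),\qquad(T\cup\{y\},\omega')\,.
\]
In each of the last three, $x$ is accepted with probability $\approx1/2$ by Lemma~\ref{lm:sure}. The bound for the first run now follows from Lemma~\ref{lm:block}.
\end{proof}

Now we determine how $c$ is treated when $a$ and $b$ have positive samples and $c$ does not.

\begin{lemma}\label{lm:fresh}
We have $\Pr[c\mid\{a,b\},c]\approx1$ and $\Pr[c\mid\{a,b\},ac]\lesssim1/2$.
\end{lemma}

\begin{proof}
We say that an item is accepted \emph{first} if nothing was accepted before it, and \emph{second} otherwise.

\begin{claim}\label{cl:fresh}
Consider a standard instance with list $acb$ and $\pi_b=1$. Let $x\in\{a,c\}$ have probability $1/2$, and suppose that $\pi_c=0$ if $x=a$. Conditioned on $x\in R\setminus S$, let $f$ and $g$ be the probabilities that $x$ is accepted first and second, respectively. Then $f-g\gtrsim1/2$.
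\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:fresh}]
Let $F$ and $G$ be the corresponding unconditional probabilities. Accepting $x$ second blocks $B$ before $b$ arrives. So by Lemma~\ref{lm:block}, item $b$ is accepted with probability at most $1/2+\eps-G$. Since $w_x\le1$, the expected gain of the gambler is at most
\[
2(1/2+\eps-G)+w_x(F+G)+O(\delta w_x)\le1+w_x(F-G)+O(\delta w_x)\,.
\]
The expected gain of the prophet is at least $2+w_x/2$. Hence $F-G\gtrsim1/4$.

Conditioning on $x\in S\cap R$ gives the instance with $\pi_x=1$, in which $x$ is accepted with probability at most $1/2+\eps$. Therefore
\[
F-G\le\tfrac14(1/2+\eps)+\tfrac14(f-g)\,,
\]
and the claim follows.
\end{proof}

We apply the claim three times. First, take $x=a$. In the run $(\{b\},a)$, item $a$ is accepted first with probability $\gtrsim1/2$. A small item is accepted with probability $\ell_{\{b\}}\approx1/2$, and these events are disjoint. Thus
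\begin{equation}\label{eq:nothing}
\Pr[\text{nothing is accepted}\mid\{b\},a]\approx0\,.
\end{equation}

Second, take $x=c$ and $\pi_a=1$. Then $f$ and $g$ refer to the run $(\{a,b\},ac)$. By Lemma~\ref{lm:sure}, item $a$ is accepted there with probability $\approx1/2$, so $f\lesssim1/2$. The claim gives $g\approx0$, and hence $\Pr[c\mid\{a,b\},ac]=f+g\lesssim1/2$.

Third, take $x=c$ and $\pi_a=1/2$. Then $f\gtrsim1/2$ is the average of the probabilities that $c$ is accepted first in the runs
\[
(\{b\},c),\qquad(\{b\},ac),\qquad(\{a,b\},ac),\qquad(\{a,b\},c)\,.
\]
The first probability is at most $1-\ell_{\{b\}}\approx1/2$. The second is $\approx0$ by~\eqref{eq:nothing}, and we have just shown that the third is $\lesssim1/2$. So the fourth is $\approx1$.
\end{proof}

When $c$ is in $S$ but absent, the gambler could profit by giving its place to~$b$. The next lemma rules this out.

\begin{lemma}\label{lm:borrow}
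We have $\Pr[a\text{ and }b\text{ are both accepted}\mid\{a,c\},ab]=O(\sqrt\delta)$.
\end{lemma}

\begin{proof}
Let us first show that
\begin{equation}\label{eq:cblocked}
\Pr[C\text{ is blocked}\mid\{a\},c]\approx1\,.
\end{equation}
Consider the standard instance with $\pi_a=1$, $\pi_b=0$, $\pi_c=1/2$ and list $ca$. The expected gain of the prophet is at least $1/2$, and that of the gambler is at most
\[
\tfrac14\Pr[c\mid\{a\},c]+\tfrac14\Pr[c\mid\{a,c\},c]+O(\delta)\,.
\]
By Lemma~\ref{lm:sure}, we get $\Pr[c\mid\{a\},c]\gtrsim1/2$. Accepting $c$ and accepting a small item are disjoint events, and $\ell_{\{a\}}\approx1/2$. This proves~\eqref{eq:cblocked}.

Let $\kappa$ be the probability in the statement, and let $\eta=\sqrt\delta$. Consider the standard instance with $\pi_a=1$, $\pi_b=1/2$, $\pi_c=1-\eta$ and list $cab$. We bound the conditional probability that $C$ is blocked in three disjoint events.
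\begin{enumerate}
\item If $c\in S\cap R$, it is $\gtrsim1/2$ by Lemma~\ref{lm:sure}.
\item If $c\in R\setminus S$, it is $\approx1$. We use~\eqref{eq:cblocked} when $b\notin S$, and Lemma~\ref{lm:fresh} when $b\in S$.
\item If $c\in S\setminus R$, it is at least $\kappa/4$. Indeed, $b\in R\setminus S$ has probability $1/4$ and leads to the run $(\{a,c\},ab)$.
\end{enumerate}
Hence, Lemma~\ref{lm:block} gives
\[
\frac12\gtrsim\frac{(1-\eta)^2}{2}+\eta(1-\eta)\left(1+\frac\kappa4\right)=\frac12-\frac{\eta^2}{2}+\frac{\eta(1-\eta)\kappa}{4}\,.
\]
Since $\eta^2=\delta$, we obtain $\kappa=O(\sqrt\delta)$.
\end{proof}

\subsection{Expected Gain of Gambler}

The instance~\eqref{eq:target} is a uniform mixture of sixteen runs $(T,\omega)$, where $a\in T$ and $\omega\in\{a,ab,ac,abc\}$. We bound the gain from $b$ and $c$ in each of them.

\begin{lemma}\label{lm:table}
Up to an additive term $O(\sqrt\delta)$, the quantity $2\Pr[b\mid T,\omega]+\Pr[c\mid T,\omega]$ is at most the corresponding entry of the following table.
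\[
\begin{array}{l|cccc}
 & \omega=a & \omega=ab & \omega=ac & \omega=abc\\ \hline
T=\{a\} & 0 & 1 & 1/2 & 11/8\\
T=\{a,b\} & 0 & 1 & 1/2 & 3/2\\
T=\{a,c\} & 0 & 1 & 1/2 & 3/2\\
T=\{a,b,c\} & 0 & 1 & 1/2 & 3/2
\end{array}
\]
\end{lemma}

\begin{proof}
For every entry except $11/8$, it is enough to show that each of $b$ and $c$, when present, is accepted with probability at most $1/2+O(\sqrt\delta)$. Note that $b$ has the same acceptance probability for $\omega=ab$ and $\omega=abc$.

\begin{case} $T=\{a\}$.

If $b$ is accepted together with a small item, then $A$ is blocked although $a$ is rejected. By Lemmas~\ref{lm:sure} and~\ref{lm:protect}, this has probability $O(\delta)$. Item $c$ is never accepted together with a small item. So each of $b$ and $c$ is accepted with probability $\lesssim1-\ell_{\{a\}}\approx1/2$.

Now let $\omega=abc$. If no small item is accepted, at most two of $b,c$ are accepted. If in addition $a$ is accepted, at most one of them is. By Lemma~\ref{lm:split},
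\[
\Pr[b\mid T,abc]+\Pr[c\mid T,abc]\lesssim2(1-\ell_{\{a\}})-1/8\approx7/8\,.
\]
Adding $\Pr[b\mid T,abc]\lesssim1/2$ gives the entry $11/8$.
\end{case}

\begin{case} $T=\{a,b\}$.

Lemma~\ref{lm:sure} gives the bound for $b$, and Lemma~\ref{lm:fresh} gives the bound for $c$ when $\omega=ac$. Let $\omega=abc$. If both $a$ and $c$ are accepted, then $B$ is blocked although $b$ is rejected. By Lemmas~\ref{lm:sure} and~\ref{lm:protect}, this has probability $O(\delta)$. Since $a$ is rejected with probability $\approx1/2$, item $c$ is accepted with probability $\lesssim1/2$.
\end{case}

\begin{case} $T=\{a,c\}$.

By Lemma~\ref{lm:sure}, item $a$ is rejected with probability $\approx1/2$. So by Lemma~\ref{lm:borrow}, item $b$ is accepted with probability at most $1/2+O(\sqrt\delta)$. The bound for $c$ follows from Lemma~\ref{lm:sure} when $\omega=ac$, and from Lemma~\ref{lm:protect} when $\omega=abc$.
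\end{case}

\begin{case} $T=\{a,b,c\}$.

All bounds follow from Lemma~\ref{lm:sure}.
\end{case}
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On the instance~\eqref{eq:target}, the prophet can take $b$ and $c$ whenever they are present, and so gains at least $3/2$ in expectation. The entries of the table in Lemma~\ref{lm:table} sum to $12-1/8$, and the other items contribute $O(\delta)$. Thus the assumed guarantee implies
\[
\left(\frac12-\delta^3\right)\frac32\le\frac{12-1/8}{16}+O(\sqrt\delta)=\frac34-\frac1{128}+O(\sqrt\delta)\,.
\]
This is false when $\delta$ is a sufficiently small absolute constant. The theorem follows with $\eps=\delta^3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sales}]
A sales-based mechanism never accepts an item of value zero, and such an item does not affect later thresholds. So the mechanism accepts the same items under a fixed order and under the list adversary with that list. Now apply Theorem~\ref{thm:main}.
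\end{proof}

\section{Two Different Goods}

In this section, we prove Theorem~\ref{thm:goods}. We show that the gambler essentially has to choose a good for a flexible buyer from the samples alone. The good with the weaker samples is the better one to give to this buyer, but it is also more likely to be taken already. We then construct a random instance in which the second effect cancels part of the first.

\subsection{Bad Example}

Fix a positive integer $W$. For each good $j\in\{1,2\}$ and each \emph{level} $l\in\{0,\ldots,W\}$, there is a buyer $(j,l)$ of \emph{type} $j$, who accepts only good $j$. There is one buyer $x$ of level $W$, who accepts both goods. A present buyer of level $l$ has value $1+\gamma l$, where $\gamma>0$ is small. Finally, each good has a starred buyer who accepts only that good and is used only as in Lemma~\ref{lm:block}.

The buyers $(1,0)$ and $(2,0)$ always have probability $1$. Throughout, $S$ and $R$ range over the sets of unstarred buyers that contain these two. An \emph{instance} consists of probabilities for the other unstarred buyers, together with an order of $R$ for every $R$. The level of an assignment is the sum of the levels of the served buyers. Let $\Lambda(R)$ be the largest level of an assignment to buyers of $R$.

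A \emph{rule} gives, for every $S$ and every sequence of distinct unstarred buyers, a distribution over the feasible assignments to these buyers. We require that restricting it to an initial part of the sequence yields the distribution given for that part. The rules form a compact polytope. For a fixed $\gamma$, every mechanism defines a rule. We call a rule \emph{exact} if in every instance
\begin{enumerate}
\item[(E1)] each good is assigned with probability exactly $1/2$, and
\item[(E2)] the expected level of the assignment is at least $\E\Lambda(R)/2$.
\end{enumerate}

\begin{lemma}\label{lm:limit}
If this market has a mechanism with guarantee $1/2-\eps$ for every $\eps>0$, then an exact rule exists.
\end{lemma}

\begin{proof}
Take the rule defined by such a mechanism for $\gamma=\sqrt\eps$, and fix an instance. Let $P_j$ be the probability that good $j$ is assigned, and let $\lambda\le2W$ be the expected level. The proof of Lemma~\ref{lm:block}, with the starred buyer arriving after the other present buyers, gives $P_j\le1/2+\eps$.

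Every assignment can be completed by buyers of level $0$, so the prophet gains $2+\gamma\Lambda(R)$. Thus
\[
P_1+P_2+\gamma\lambda\ge(1/2-\eps)(2+\gamma\E\Lambda(R))\,.
\]
It follows that
\[
P_j\ge1/2-3\eps-2\gamma W\qquad\text{and}\qquad\lambda\ge(1/2-\eps)\E\Lambda(R)-4\eps/\gamma\,.
\]
The quantities $P_j$ and $\lambda$ are linear in the rule. So every limit point of these rules as $\eps\to0$ is exact.
\end{proof}

It remains to show that no exact rule exists when $W$ is large. From now on, we fix an exact rule.

\subsection{Forced Decisions of Gambler}

Let $\sigma_j$ and $\rho_j$ be the highest levels of a buyer of type $j$ in $S$ and in $R$, respectively.

\begin{lemma}\label{lm:order}
Given $S$ and $R$, the probability $\alpha_j(S,R)$ that good $j$ is assigned depends neither on the order of $R$ nor on which buyers of type $3-j$ belong to $R$.
\end{lemma}

\begin{proof}
Fix $R$ and two orders of it. Let $\Delta(S)$ be the difference between the probabilities of assigning good $j$ under these orders. Apply (E1) to two instances that differ only in the order of this set $R$. We get $\Pr[R]\sum_S\Pr[S]\Delta(S)=0$. Hence $\sum_S\Pr[S]\Delta(S)=0$ whenever all the free probabilities lie in $(0,1)$, and by continuity also when they lie in $[0,1]$. Taking them in $\{0,1\}$ shows that $\Delta(S)=0$ for every $S$.

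For the second assertion, present the buyers of type $3-j$ last. They cannot receive good $j$.
\end{proof}

\begin{lemma}\label{lm:max}
If $x\notin S\cup R$, then
\[
\alpha_j(S,R)=\begin{cases}
0&\qquad\text{if}\quad\rho_j<\sigma_j\\
1/2&\qquad\text{if}\quad\rho_j=\sigma_j\\
1&\qquad\text{if}\quad\rho_j>\sigma_j\,.
\end{cases}
\]
\end{lemma}

\begin{proof}
Fix $S$. Give probability $1$ to the buyers of $S$, probability $1/2$ to the other buyers of type $j$ with level below $\sigma_j$, and probability $0$ to the rest. Then $\Lambda$ always equals $\sigma_1+\sigma_2$. By (E1) and (E2), good $j$ is never given to a buyer of level below $\sigma_j$, whatever the order. With positive probability, the sample set is $S$ and all buyers of type $j$ up to level $\sigma_j$ are present. So given $S$, in any initial sequence of such buyers only $(j,\sigma_j)$ can be served.

If $(j,\sigma_j)$ comes first, he is served with probability $1/2$. This follows from (E1) and (E2) for the instance with probability $1$ on $S$ and $0$ elsewhere. Presenting the buyers of type $j$ in $R$ first, in decreasing order of level, now gives the first two cases.

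For the third case, give $x$ probability $0$ and all other buyers of positive level probability $1/2$. By (E1) and the symmetry between $S$ and $R$,
\[
\E\left[\alpha_j(S,R)\mathbf 1_{\rho_j>\sigma_j}\right]=\frac12-\frac12\Pr[\rho_j=\sigma_j]=\Pr[\rho_j>\sigma_j]\,.
\]
Every pair $(S,R)$ without $x$ has positive probability, so $\alpha_j(S,R)=1$ whenever $\rho_j>\sigma_j$.
\end{proof}

\subsection{Expected Gain of Gambler}

Fix $\theta\in(0,1)$. For $L=(L_1,L_2)\in\{0,\ldots,W\}^2$ and $q\in(0,1)$, consider the following instance. Buyer $(j,l)$ has probability $\theta$ if $1\le l\le L_j$, and probability $0$ if $l>L_j$. Buyer $x$ has probability $q$. The present buyers arrive in increasing order of level, with $x$ last.

Let $y_j(L)$ be the probability that $x$ receives good $j$, conditioned on $x\in R\setminus S$. It does not depend on $q$. We bound these probabilities from below and from above.

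\begin{lemma}\label{lm:need}
We have
\[
\sum_{j=1}^2(W-L_j)\,y_j(L)\ge\frac12\max_j(W-L_j)-\frac1{2\theta}\,.
\]
\end{lemma}

\begin{proof}
First condition on $x\notin S$, and let $1\le t\le W+1$. Apply Lemma~\ref{lm:max} to the present buyers other than $x$ whose level is below $t$. If $\sigma_j\ge t$, none of them receives good $j$. Conditioned on $\sigma_j<t$, their highest level of type $j$ is an independent copy of $\sigma_j$, so one of them receives good $j$ with probability $1/2$. In total, this event has probability $\Pr[\sigma_j<t]/2$. Hence the expected level contributed by the buyers of type $j$ is $\E\sigma_j/2=\E\rho_j/2$. In particular, conditioned on $x\notin S\cup R$, both (E1) and (E2) hold with equality.

Each of the events $x\in R\setminus S$ and $x\in S\setminus R$ has probability $q(1-q)$, while $x\in S\cap R$ has probability $q^2$. Subtract the equalities above, divide by $q$, and let $q\to0$. We see that (E1) and (E2) hold for the uniform mixture of the first two events.

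When $x\in R\setminus S$, good $j$ is assigned with probability $1/2+y_j$. The expected level is $\E(\rho_1+\rho_2)/2+W(y_1+y_2)$, and $\Lambda(R)=W+\max_j\rho_j$.

When $x\in S\setminus R$, good $j$ must therefore be assigned with probability $1/2-y_j$. It goes to a buyer of level at most $L_j$, and $\Lambda(R)=\rho_1+\rho_2$.

After cancelling $\E(\rho_1+\rho_2)/2$, condition (E2) for the mixture gives
\[
W(y_1+y_2)+\sum_{j=1}^2\left(\frac12-y_j\right)L_j\ge\frac12\left(W+\E\max_j\rho_j\right).
\]
Finally, $\E\rho_j\ge L_j-1/\theta$, so $\E\max_j\rho_j\ge\max_jL_j-1/\theta$. Rearranging proves the lemma.
\end{proof}

\begin{lemma}\label{lm:choice}
For the sets $S$ not containing $x$, there are numbers $\psi_1(S),\psi_2(S)\ge0$ with $\psi_1(S)+\psi_2(S)\le1$ such that for every $L$,
\[
y_j(L)\le\E\left[\psi_j(S)(1-\theta)^{L_j-\sigma_j}\;\middle|\;x\notin S\right].
\]
\end{lemma}

\begin{proof}
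Let $x\notin S\cup R$. If $x$ arrives after the buyers of $R$, he receives good $j$ with probability $\alpha_j(S,R\cup\{x\})-\alpha_j(S,R)$. Let $\psi_j(S)$ be the maximum of this quantity over $R$. By Lemma~\ref{lm:order}, the quantity depends on $R$ only through its buyers of type $j$. So a single set $R$ attains both maxima. Since $x$ receives at most one good, $\psi_1(S)+\psi_2(S)\le1$.

By Lemma~\ref{lm:max}, buyer $x$ can receive good $j$ only if $\rho_j\le\sigma_j$. Given $S$, this has probability $(1-\theta)^{L_j-\sigma_j}$.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:goods}]
We average Lemmas~\ref{lm:need} and~\ref{lm:choice} over a random $L$. Let $k$ be a large integer and $\theta=1/k$. For $j=1,2$ and $i=0,\ldots,k$, let $Z_{j,i}$ be independent with $\Pr[Z_{j,i}=z]=\theta(1-\theta)^z$ for $z=0,1,\ldots$. Each has mean $k-1$ and variance $k(k-1)$. Put
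\[
G_j=\sum_{i=1}^kZ_{j,i},\qquad H_j=G_j+Z_{j,0},\qquad L_j=\max(W-G_j,0)\,.
\]

Given $L$ and $x\notin S$, we can generate $S$ as follows. Its highest buyer of type $j$ has level $\sigma_j=\max(W-H_j,0)$, and each lower buyer of that type with positive level is included independently with probability $\theta$. In this coupling, $S$ is independent of the variables $Z_{j,i}$ given $(H_1,H_2)$.

\begin{claim}\label{cl:posterior}
For every $h\ge0$, we have $\E\left[G_j(1-\theta)^{Z_{j,0}}\mid H_j=h\right]\le(h+k^2)/4$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:posterior}]
Given $H_j=h$, the vector $(Z_{j,0},\ldots,Z_{j,k})$ is uniform among the $\binom{h+k}{k}$ nonnegative integer vectors with sum $h$. So the expectation equals
\[
\sum_{z=0}^{h-1}(h-z)\frac{\binom{h-z+k-1}{k-1}}{\binom{h+k}{k}}(1-\theta)^z
=k\sum_{z=0}^{h-1}\frac{\binom{h+k-z-1}{k}}{\binom{h+k}{k}}(1-\theta)^z\,.
\]
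The last ratio is $\prod_{i=0}^{z}\frac{h-i}{h+k-i}\le\left(\frac{h}{h+k}\right)^{z+1}$. Summing the geometric series gives the upper bound
\[
\frac{kh}{k+\theta h}=\frac{k^2h}{k^2+h}\le\frac{h+k^2}{4}\,.\qedhere
\]
\end{proof}

\begin{claim}\label{cl:spread}
Let $M=\E\max(G_1,G_2)$. If $k$ is sufficiently large, then $M>k^2+4k$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:spread}]
Let $D=G_1-G_2$, so that $M=k^2-k+\E|D|/2$. The variable $D$ is a sum of $k$ independent centered variables, each with variance $2k(k-1)$ and fourth moment $O(k^4)$. Thus $\E D^2=\Theta(k^3)$ and $\E D^4=O(k^6)$. By H\"older's inequality,
\[
\E|D|\ge\frac{(\E D^2)^{3/2}}{(\E D^4)^{1/2}}=\Omega(k^{3/2})\,.\qedhere
\]
\end{proof}

Fix $k$ as in Claim~\ref{cl:spread}. Below, $o(1)$ denotes terms that tend to $0$ as $W\to\infty$ and do not depend on the rule. Since $W-L_j=\min(G_j,W)$, Lemma~\ref{lm:need} gives
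\begin{equation}\label{eq:lower}
\E\sum_j(W-L_j)y_j(L)\ge\frac{M-k}{2}-o(1)\,.
\end{equation}

We always have $W-L_j\le G_j$, and $L_j-\sigma_j=Z_{j,0}$ when $H_j\le W$. Also, $\E[G_j\mathbf 1_{H_j>W}]=o(1)$. Apply Lemma~\ref{lm:choice}, then condition on $(H_1,H_2)$ and use Claim~\ref{cl:posterior}. This gives
\begin{align*}
\E\sum_j(W-L_j)y_j(L)&\le\E\sum_j\psi_j(S)\,G_j(1-\theta)^{Z_{j,0}}+o(1)\\
&\le\frac{\E\max(H_1,H_2)+k^2}{4}+o(1)\\
&\le\frac{M+2k+k^2}{4}+o(1)\,.
\end{align*}
Together with~\eqref{eq:lower}, we get $M\le k^2+4k+o(1)$. For a sufficiently large $W$, this contradicts Claim~\ref{cl:spread}. So the market with this $W$ has no exact rule, and Lemma~\ref{lm:limit} finishes the proof.
\end{proof}

\end{document}
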